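# Metrizing Unbalanced Sliced Optimal Transport: The Sharp Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced optimal transport and unbalanced optimal transport both provide metrics between measures. Unbalanced sliced optimal transport (USOT) combines them and is used as a distance. Its triangle inequality, however, is known only for the linear cost with total variation penalties, whereas it is computed with Kullback–Leibler penalties. In this paper, we determine how far the latter loss is from a metric. For the cost $|s-t|^p$ with $p>1$, in any dimension $d\ge2$, no power of USOT satisfies the triangle inequality, even up to a constant. Instead, measures of bounded mass and support satisfy
$$\mathrm{USOT}(\alpha,\beta)\le C\big(\mathrm{USOT}(\alpha,\gamma)+\mathrm{USOT}(\gamma,\beta)\big)^{\frac{p+1}{2p}}.$$
The exponent, which is $3/4$ for the quadratic cost, is optimal, and $C$ does not depend on $d$. We then compare USOT with sliced unbalanced transport (SUOT) and prove the sharp, dimension-free bound $\mathrm{USOT}\le C\,\mathrm{SUOT}^{1/2}$. We finally show that with finitely many projections, the optimal exponent in the triangle inequality drops to $1/2$.

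## 1 Introduction

Learning methods that operate on measures often rely on the loss being a metric. The triangle inequality allows one to prune a nearest-neighbor search, to replace a measure by an approximation, or to analyze a clustering. Many such arguments survive if the inequality holds only up to a constant. When a new loss is assembled from existing metrics, it is therefore useful to know how much of their geometry remains.

**Unbalanced Optimal Transport.** Unbalanced optimal transport (UOT) reweights two measures, at a price given by a divergence, before transporting one onto the other. With the quadratic cost and Kullback–Leibler (KL) penalties, its square root is a metric (Liero et al., 2018), and De Ponti (2020) extended this result to power-like entropies. Alternating infinitesimal reweighting and transport steps produces the closely related Hellinger–Kantorovich distance (De Ponti et al., 2025).

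**Slicing and Unbalancing.** Sliced optimal transport (SOT) averages transport costs between one-dimensional projections (Rabin et al., 2012). Bonet et al. (2024) introduced two unbalanced versions: SUOT reweights every projection separately, while USOT uses one reweighting for all of them. They show that SUOT inherits the triangle inequality from UOT. For USOT, which performs better in their experiments, they prove it for the cost $|s-t|$ with total variation penalties, a case that their algorithm does not cover. They also give the bounds $\mathrm{SUOT}\le\mathrm{USOT}\le\mathrm{UOT}\le c\,\mathrm{SUOT}^{1/(d+1)}$ on compact sets, which yield a triangle inequality with exponent $1/(d+1)$ for quadratic USOT with KL penalties.

Recent work sharpens the comparison between balanced transport and its sliced variants (Niles-Weed & Shkrob, 2026; Zighem, 2026). Uribe Castañeda & Petrache (2026) show that the triangle inequality fails for a different sliced loss, defined on persistence diagrams. We know of no work that decides it for USOT with smooth penalties.

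**Contributions.** We ask how well USOT can be approximated by a metric, and we give the exact exponent for all $p>1$ and $d\ge2$. Our starting point is that reweighting and *sliced* transport do not commute. Sliced transport can cheaply place mass in an empty region, after which reweighting that region becomes cheap as well. This gives a polynomial violation of the triangle inequality. We prove that no larger violation is possible, even along arbitrarily long chains of measures, by means of a dimension-free product estimate for sliced potentials. The same tools give the optimal comparison between USOT and SUOT, a sufficient condition for the two to be equivalent, and the optimal triangle inequality for Monte Carlo approximations.

**Outline.** Section 2 fixes the setting. Section 3 states the metric properties of USOT and compares it with SUOT. Section 4 treats finitely many projections. All proofs are in Appendices A and B.

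## 2 Background

We first set our notations, then recall the losses that we study.

### 2.1 Notations

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal M$ be the set of positive measures $\alpha$ on $B$ with mass $m(\alpha)\le1$. For $\theta\in\mathbb R^d$, $\alpha_\theta$ is the image of $\alpha$ under $x\mapsto\langle\theta,x\rangle$. The uniform probability on $\mathbb S^{d-1}$ is $\sigma$. We fix $p>1$ and set
$$\kappa\triangleq\frac{p+1}{2p},\qquad q\triangleq\max(p,2),\qquad \tau\triangleq\min(p-1,\tfrac12).$$
For measures on $\mathbb R$, $\mathrm{OT}$ and $W_1$ are the optimal transport costs for $|s-t|^p$ and $|s-t|$. Both are infinite if the masses differ.

The Hellinger distance is defined by $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. By the Cauchy–Schwarz inequality, bounded functions $F$ and Borel sets $Y$ satisfy
$$\Big|\int F\,d(\mu-\nu)\Big|\le\big(\|F\|_{L^2(\mu)}+\|F\|_{L^2(\nu)}\big)H(\mu,\nu),\qquad \big|\sqrt{\mu(Y)}-\sqrt{\nu(Y)}\big|\le H(\mu,\nu).\tag{1}$$

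### 2.2 Sliced and Unbalanced Optimal Transport

Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, with $\varphi(x)/x\to\infty$ as $x\to\infty$. Set $\mathrm D_\varphi(\pi|\alpha)=\int\varphi(d\pi/d\alpha)\,d\alpha$ if $\pi\ll\alpha$, and $+\infty$ otherwise. We assume throughout that, for some $\Lambda\ge1$,
$$\Lambda^{-1}(x-1)^2\le\varphi(x)\le\Lambda(x-1)^2\qquad\text{for }x\in[0,2].$$
This covers the $\chi^2$-divergence and $\rho\mathrm{KL}$ for any $\rho>0$, the latter with $\Lambda=\max(\rho,6/\rho)$. Convexity gives $\Lambda\varphi(x)\ge x-1$ for $x\ge2$, hence $\Lambda\varphi(x)\ge(\sqrt x-1)^2$ for all $x$. Therefore
$$H(\pi,\alpha)^2\le\Lambda\,\mathrm D_\varphi(\pi|\alpha),\qquad \mathrm D_\varphi(a\alpha|\alpha)\le\Lambda\int(a-1)^2d\alpha\quad\text{if }0\le a\le2.\tag{2}$$

**Definition 2.1** (Bonet et al., 2024). Let $\omega$ be a probability on $\mathbb S^{d-1}$ and $\mathrm{SOT}_\omega(\mu,\nu)\triangleq\int\mathrm{OT}(\mu_\theta,\nu_\theta)\,d\omega(\theta)$. Then
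$$\mathrm{USOT}_\omega(\alpha,\beta)\triangleq\inf_{\pi_1,\pi_2\ge0}\ \mathrm{SOT}_\omega(\pi_1,\pi_2)+\mathrm D_\varphi(\pi_1|\alpha)+\mathrm D_\varphi(\pi_2|\beta).$$
On $\mathbb R$, the same formula with $\mathrm{OT}$ in place of $\mathrm{SOT}_\omega$ defines $\mathrm{UOT}$, and
$$\mathrm{SUOT}_\omega(\alpha,\beta)\triangleq\int\mathrm{UOT}(\alpha_\theta,\beta_\theta)\,d\omega(\theta).$$

We drop the index when $\omega=\sigma$. Taking $\pi_1=\pi_2=0$ shows that the unbalanced losses are at most $2\Lambda$ on $\mathcal M$. Other bounds on the radius and the mass reduce to ours by scaling, which only changes $\Lambda$. We write $X\lesssim Y$ when $X\le CY$ for a constant depending only on $(p,\Lambda)$, and in particular not on $d$.

## 3 Metric Properties of Unbalanced Sliced OT

We first show that the triangle inequality fails, then identify what replaces it, and finally compare USOT with SUOT.

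### 3.1 Failure of the Triangle Inequality

**Theorem 3.1** (USOT: Counterexample). *Let $d\ge2$. There are constants $c,C>0$ and, for all small $\eta>0$, probability measures $\alpha,\beta,\gamma$ on $B$ such that*
$$\mathrm{USOT}(\alpha,\beta)\ge c\eta,\qquad \mathrm{USOT}(\alpha,\gamma)+\mathrm{USOT}(\gamma,\beta)\le C\eta^{1/\kappa},\qquad \mathrm{SUOT}(\alpha,\beta)\le C\eta^2.$$
*For $d=2$, these measures have smooth densities.*

Since $1/\kappa>1$, no positive power of USOT satisfies the triangle inequality up to a constant. This holds for every penalty $\rho\mathrm{KL}$, however large or small $\rho$ is.

In the construction, $\alpha$ has three clusters separated by empty strips, and $\beta$ has a small mass $\eta$ in the region between them. The clusters hide this mass in every projection, so SUOT absorbs it at cost $\eta^2$. A global reweighting cannot do so, and USOT is of order $\eta$.

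There is a second empty region such that placing a mass $\delta$ in *both* regions moves no net mass across any strip. This costs only $\delta^p$. Once that mass is present, adding $\eta$ to the first region costs $\eta^2/\delta$, and the auxiliary mass can then be removed. Optimizing $\delta^p+\eta^2/\delta$ gives $\eta^{1/\kappa}$.

### 3.2 The Sharp Triangle Inequality

Our main result is that the exponent of this example is the worst possible.

**Theorem 3.2** (USOT: Sharp triangle inequality). *For all $d\ge1$, $n\ge1$ and $\gamma_0,\dots,\gamma_n\in\mathcal M$,*
$$\mathrm{USOT}(\gamma_0,\gamma_n)\lesssim\Big(\sum_{i=1}^n\mathrm{USOT}(\gamma_{i-1},\gamma_i)^{1/q}\Big)^{q\kappa}.$$
*In particular, for all $\alpha,\beta,\gamma\in\mathcal M$,*
$$\mathrm{USOT}(\alpha,\beta)\lesssim\big(\mathrm{USOT}(\alpha,\gamma)+\mathrm{USOT}(\gamma,\beta)\big)^{\kappa}.$$
*For $d\ge2$, no exponent larger than $\kappa$ is valid, even with a constant depending on $d$.*

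Because the constant does not depend on $n$, we can build a metric from USOT. Let $\Delta(\alpha,\beta)$ be the infimum of $\sum_i\mathrm{USOT}(\gamma_{i-1},\gamma_i)^{1/q}$ over finite chains from $\alpha$ to $\beta$ in $\mathcal M$.

**Corollary 3.3** (USOT: Best approximation by a metric). *The function $\Delta$ is a metric on $\mathcal M$, and $\Delta^q\le\mathrm{USOT}\lesssim\Delta^{q\kappa}$. For $d\ge2$, the following hold on the probability measures on $B$.*

*(i) If a pseudo-metric $\Delta'$ satisfies $c(\Delta')^a\le\mathrm{USOT}\le C(\Delta')^b$ with $a,b,c,C>0$, then $b/a\le\kappa$.*

*(ii) The kernel $\exp(-\lambda\,\mathrm{USOT}^r)$ is not positive definite for any $\lambda,r>0$.*

For $p=2$, the comparison reads $\Delta^2\le\mathrm{USOT}\lesssim\Delta^{3/2}$. Part (ii) contrasts with quadratic SOT, whose Gaussian kernel is positive definite at every bandwidth (Kolouri et al., 2016).

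The proof of Theorem 3.2 has two ingredients. The first replaces the pair of dual potentials of USOT by a single smooth function, at the expense of a constant factor.

**Definition 3.4** (Witness). An *$A$-witness* is a jointly Borel family $(u_\theta,w_\theta)_{\theta\in\mathbb S^{d-1}}$ of functions on $[-1,1]$ such that each $w_\theta$ is $2$-Lipschitz with values in $[0,2]$, each $u_\theta$ is $C^1$, and
$$|u_\theta'|\le w_\theta^{p-1},\qquad |u_\theta|\le A,\qquad |u'_\theta(s)-u'_\theta(t)|\le A|s-t|^\tau.$$
Given $\omega$, we associate with it
$$U(x)\triangleq\int u_\theta(\langle\theta,x\rangle)\,d\omega(\theta),\qquad E(x)\triangleq\int w_\theta(\langle\theta,x\rangle)^p\,d\omega(\theta),$$
and we set $\mathcal N(\mu)\triangleq\int U^2d\mu$ and $\mathcal E(\mu)\triangleq\int E\,d\mu$.

The value of $A$ will always depend on $p$ alone, so we absorb it in $\lesssim$.

**Proposition 3.5** (USOT: Smooth witnesses). *There is $A=A(p)$ such that, for any $\omega$ and any $\alpha,\beta\in\mathcal M$, some $A$-witness satisfies*
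$$\mathrm{USOT}_\omega(\alpha,\beta)+\mathcal N(\alpha)+\mathcal E(\alpha)\lesssim\int U\,d(\alpha-\beta).$$

By (1), the effect of reweighting on $\int U\,d\mu$ is governed by $\mathcal N(\mu)$. We must therefore control how sliced transport changes $\mathcal N$. The function $U^2$ involves pairs of directions, and the second ingredient shows that single projections control it nonetheless.

**Proposition 3.6** (Product estimate). *Let $\omega=\sigma$. For any $A$-witness and any positive measures $\mu,\nu$ on $B$ of equal mass,*
$$|\mathcal N(\mu)-\mathcal N(\nu)|\lesssim\int W_1(\mu_\theta,\nu_\theta)\,d\sigma(\theta).$$

### 3.3 Comparison with Sliced Unbalanced OT

Recall that $\mathrm{SUOT}\le\mathrm{USOT}$ (Bonet et al., 2024, Theorem 3.10). Witnesses give a converse that does not pass through $d$-dimensional UOT. It improves the exponent $1/(d+1)$ to the optimal one.

**Theorem 3.7** (SUOT and USOT: Sharp comparison). *For any $\omega$ and any $\alpha,\beta\in\mathcal M$,*
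$$\mathrm{USOT}_\omega(\alpha,\beta)\lesssim\mathrm{SUOT}_\omega(\alpha,\beta)^{1/2}.$$
*For $\omega=\sigma$ and each $d\ge2$, the exponent $1/2$ is optimal.*

Our counterexample has a disconnected support. For the quadratic cost, the discrepancy disappears when just one of the measures is well connected.

**Theorem 3.8** (SUOT and USOT: Equivalence under a Poincaré inequality). *Let $p=2$. Assume that $\alpha\in\mathcal M\setminus\{0\}$ satisfies $\inf_{c\in\mathbb R}\int(F-c)^2d\alpha\le P\int\|\nabla F\|^2d\alpha$ for all $F\in C^1(\mathbb R^d)$. Then, for any $\omega$ and any $\beta\in\mathcal M$,*
$$\mathrm{USOT}_\omega(\alpha,\beta)\lesssim(1+P)\,\mathrm{SUOT}_\omega(\alpha,\beta).$$

For $p=2$ with KL penalties, $\mathrm{SUOT}^{1/2}$ is a metric (Bonet et al., 2024, Proposition 3.3). Such an $\alpha$ therefore satisfies, for all $\beta,\gamma\in\mathcal M$,
$$\mathrm{USOT}(\alpha,\beta)\lesssim(1+P)\big(\mathrm{USOT}(\alpha,\gamma)+\mathrm{USOT}(\gamma,\beta)\big).$$

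## 4 USOT with Finitely Many Projections

In practice, $\sigma$ is replaced by a discrete measure. This does not affect the triangle inequalities of SOT and SUOT. For USOT, Proposition 3.6 relies on rotation invariance, and the optimal exponent does change.

**Theorem 4.1** (Discretized USOT: Sharp triangle inequality). *For any $\omega$ and all $\alpha,\beta,\gamma\in\mathcal M$,*
$$\mathrm{USOT}_\omega(\alpha,\beta)\lesssim\big(\mathrm{USOT}_\omega(\alpha,\gamma)+\mathrm{USOT}_\omega(\gamma,\beta)\big)^{1/2}.$$
*The exponent $1/2$ is optimal whenever the support of $\omega$ is finite and contains two non-parallel directions.*

The extremal measures depend on the directions. The optimality is thus a statement about all inputs once the projections are drawn, and not about a triple fixed in advance.

## 5 Conclusion

We showed that for $p>1$, USOT with KL penalties is comparable to a metric only in a Hölder sense, with optimal exponent $(p+1)/(2p)$ in every dimension $d\ge2$. The optimal exponent is $1/2$ after discretizing the directions, and also for the comparison with SUOT. All upper bounds have dimension-free constants. Arguments that need a triangle inequality up to a constant thus require an assumption on the data, such as a Poincaré inequality. The endpoint $p=1$ with KL penalties remains open: our construction gives no violation there, and the integral behind the product estimate diverges logarithmically.

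## A Postponed Proofs for Section 3

### A.1 Counterexample: Proof of Theorem 3.1

We work in $\mathbb R^2$ and rescale at the end. In this proof, $c$ and $C$ are positive constants independent of $\eta$. The idea of hiding a region behind a few bodies in every direction is that of Khudaiberganov's shadow problem in convex geometry.

**Three lines.** Let $\ell_1(x)=x_1$, $\ell_2(x)=x_2$ and $\ell_3(x)=-1-x_1-x_2$. Define the open regions
$$\Omega_0=\{\ell_1,\ell_2,\ell_3<0\},\qquad \Omega_i=\{\ell_i>0,\ \ell_j<0\text{ for }j\ne i\}\ \ (i=1,2,3),\qquad \Omega_4=\{\ell_1,\ell_2>0\},$$
and let $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$.

We claim that every line other than the three lines $\{\ell_i=0\}$ meets $\Omega$. Along a line, $\ell_i=a_it+b_i$ with $\sum a_i=0$, $\sum b_i=-1$ and $(a_1,a_2,a_3)\neq0$. If no $a_i$ vanishes, one of them has the sign opposite to the other two, and one end of the line lies in the corresponding $\Omega_i$.

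Otherwise, after permuting indices, $a_3=0$ and $a_1=-a_2\ne0$. If $b_3<0$, one end of the line lies in $\Omega_1$. If $b_3>0$, the point where $\ell_1=\ell_2$ lies in $\Omega_3$. If $b_3=0$, the line is $\{\ell_3=0\}$. This proves the claim.

**The measures.** For $j\in\{0,1,2,4\}$, let $\nu_j$ be a probability with a smooth density compactly supported in $\Omega_j$. Let $Z$ be the union of their supports, and set
$$\xi=\nu_0+\nu_4-\nu_1-\nu_2,\qquad F(\theta,t)=\xi(\{x:\langle\theta,x\rangle\le t\}).$$
The signed measure $\xi$ has zero total mass, and $\xi(\{\ell_i>0\})=0$ for $i=1,2,3$.

Identify $(\theta,t)\in\mathbb S^1\times\mathbb R$ with the line $\{\langle\theta,x\rangle=t\}$. Let $\mathcal S$ be the closure of the set of lines that meet $Z$ or satisfy $F\ne0$. It is compact. A line close enough to $\{\ell_i=0\}$ misses $Z$ and splits it in the same way, so $F$ vanishes there. Hence $\mathcal S$ contains none of the three exceptional lines.

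By the claim, each line of $\mathcal S$ meets an open disc whose closure lies in $\Omega$. By compactness, finitely many discs suffice. Let $\mu$ be a probability with a smooth density, compactly supported in $\Omega$ and positive on these discs. With $\delta=\eta^{2/(p+1)}\ge\eta$, define
$$\alpha=\tfrac13(\mu+\nu_1+\nu_2),\qquad \beta=\alpha+\eta(\nu_0-\nu_1),\qquad \gamma=\alpha+\delta\xi.$$
For $\delta\le1/6$, the measures $\beta$, $\gamma$ and $\beta+\delta\xi$ are probabilities, and $\beta\ge\alpha/2$.

The density of $\alpha_\theta$ at $t$ is continuous in $(\theta,t)$ and positive on $\mathcal S$. Thus, for some $c_0>0$,
$$\frac{d\alpha_\theta}{dt}(t')\ge c_0\qquad\text{whenever }(\theta,t)\in\mathcal S\text{ and }|t'-t|\le c_0.\tag{3}$$

**Upper bounds.** Let $\pi\in\{\alpha,\beta\}$, let $G$ be the distribution function of $\pi_\theta$, and let $r=4\delta/c_0$. For small $\eta$, we have $r\le c_0$ and
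$$G(t-r)\le G(t)+\delta F(\theta,t)\le G(t+r)\qquad\text{for all }t.$$
Indeed, this is trivial if $F(\theta,t)=0$, and otherwise it follows from $|F|\le2$, $\pi\ge\alpha/2$ and (3). The middle term is the distribution function of $(\pi+\delta\xi)_\theta$, so the two quantile functions differ by at most $r$. Hence $\mathrm{SOT}(\pi,\pi+\delta\xi)\le C\delta^p$. In particular, $\mathrm{USOT}(\alpha,\gamma)\le C\delta^p$.

For $\mathrm{USOT}(\gamma,\beta)$, take $\pi_2=\beta$ and $\pi_1=\beta+\delta\xi=\gamma+\eta(\nu_0-\nu_1)$. The density $d\pi_1/d\gamma$ equals $1+\eta/\delta$ on $\Omega_0$, which has $\gamma$-mass $\delta$. It lies in $[1-6\eta,1]$ elsewhere. By (2),
$$\mathrm{USOT}(\gamma,\beta)\le C\delta^p+\Lambda(\eta^2/\delta+36\eta^2).$$
Since $\delta^p=\eta^2/\delta=\eta^{1/\kappa}$, the second inequality of the theorem follows.

The density of $(\nu_0-\nu_1)_\theta$ is uniformly bounded and vanishes outside $\mathcal S$. By (3), $|d\beta_\theta/d\alpha_\theta-1|\le C\eta$. Hence $\mathrm{UOT}(\alpha_\theta,\beta_\theta)\le\mathrm D_\varphi(\beta_\theta|\alpha_\theta)\le C\eta^2$, which gives the third inequality.

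**Lower bound.** Let $(\pi_1,\pi_2)$ have finite cost for $\mathrm{USOT}(\alpha,\beta)$. Then $\pi_1\ll\alpha$, $\pi_2\ll\beta$ and $m(\pi_1)=m(\pi_2)$. Both measures are supported in the compact set $Y=\operatorname{supp}\alpha\cup Z$, which misses the three lines.

For $\theta$ near the normal of $\{\ell_i=0\}$, the projections of $Y\cap\{\ell_i>0\}$ and $Y\cap\{\ell_i<0\}$ are at distance at least $c$. Any imbalance between the two sides must cross this gap, so
$$|(\pi_2-\pi_1)(\{\ell_i>0\})|\le C\,\mathrm{SOT}(\pi_1,\pi_2).$$
The function $\psi=1-\sum_i\mathbf 1_{\{\ell_i>0\}}$ equals $0$ on $\Omega$ and $1$ on $\Omega_0$, and neither $\pi_1$ nor $\pi_2$ charges $\Omega_4$. Hence
$$z\triangleq\pi_2(\Omega_0)=\int\psi\,d(\pi_2-\pi_1)\le C\,\mathrm{SOT}(\pi_1,\pi_2).$$
As $\beta(\Omega_0)=\eta$, (1) and (2) give
$$\eta\le2z+2(\sqrt\eta-\sqrt z)^2\le C\big(\mathrm{SOT}(\pi_1,\pi_2)+\mathrm D_\varphi(\pi_2|\beta)\big).\tag{4}$$
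Thus $\mathrm{USOT}(\alpha,\beta)\ge c\eta$.

**Rescaling.** Push the measures into $B\subset\mathbb R^d$ by $x\mapsto(x/R,0)$ with $R$ large. All competitors remain planar, by absolute continuity. Divergences are unchanged, and SOT is multiplied by the positive constant $R^{-p}\int(\theta_1^2+\theta_2^2)^{p/2}d\sigma$. The bound on $d\beta_\theta/d\alpha_\theta$ also persists. All three estimates are therefore preserved up to constants. ∎

### A.2 Smooth Witnesses: Proof of Proposition 3.5

Let $\mathcal V$ be the set of $2$-Lipschitz functions $v:[-1,1]\to[-2,2]$, and set
$$u_v(t)=\int_0^t\operatorname{sign}(v)|v|^{p-1},\qquad c_p=\frac1{p\,2^{p+1}}.$$
Then $|u_v|\le2^{p-1}$ and $c_p|v|^p\le1/2$. The functions $u_v'$ are uniformly $\tau$-Hölder. Fix $A\ge2^{p+1}$ larger than their Hölder constant.

We start on the line, using the parametrization of monotone sets due to Minty (1962).

**Lemma A.1.** *For positive measures $\mu,\nu$ of equal mass on $[-1,1]$, there is $v\in\mathcal V$ such that*
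$$\int u_v\,d(\mu-\nu)-c_p\int|v|^pd\mu\ge\frac1{2p}\mathrm{OT}(\mu,\nu).$$

*Proof.* Let $\Gamma$ be the support of the monotone optimal plan. For $(s,t),(s',t')\in\Gamma$, we have $(s-s')(t-t')\ge0$, hence
$$|(s-t)-(s'-t')|\le|(s+t)-(s'+t')|.$$
The rule $v(\frac{s+t}2)=s-t$ therefore defines a $2$-Lipschitz function, which we extend to an element of $\mathcal V$.

Fix $(s,t)\in\Gamma$. At a point $z$ strictly between $s$ and $t$, $v(z)$ has the sign of $s-t$, and $|v(z)|\ge|s-t|-2|z-\frac{s+t}2|$. Integrating gives $u_v(s)-u_v(t)\ge|s-t|^p/p$. Moreover $|v(s)|\le2|s-t|$, so $c_p|v(s)|^p\le|s-t|^p/(2p)$. We conclude by integrating against the plan. ∎

*Proof of Proposition 3.5.* If $\mathrm{USOT}_\omega(\alpha,\beta)=0$, take the zero witness. Otherwise, let $\mathcal A=\{a\in L^2(\alpha):0\le a\le2\}$, and let $\mathcal W$ be the set of pairs $(U,E)$ given by $A$-witnesses. With $\chi(a)=\int(a-1)^2d\alpha$, define
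$$\Phi(a;U,E)=\int(U-c_pE)\,a\,d\alpha-\int U\,d\beta+A\chi(a).$$

**Step 1: a lower bound for fixed $a$.** Scale down the heavier of $a\alpha$ and $\beta$, to obtain measures $\pi_1=t_1a\alpha$ and $\pi_2=t_2\beta$ of equal mass. The mass removed is $g=|m(a\alpha)-m(\beta)|$. We have $(t_1a-1)^2\le2(a-1)^2+4(1-t_1)a$ and $(t_2-1)^2\le1-t_2$, so (2) gives
$$\mathrm{USOT}_\omega(\alpha,\beta)\le\mathrm{SOT}_\omega(\pi_1,\pi_2)+\Lambda\big(2\chi(a)+4g\big).\tag{5}$$

Fix $\epsilon>0$ and a sequence that is uniformly dense in $\mathcal V$. For each $\theta$, let $v_\theta$ be its first term that satisfies the inequality of Lemma A.1 for $((\pi_1)_\theta,(\pi_2)_\theta)$ up to an error $\epsilon$. This choice is Borel, since both sides of that inequality are continuous in $\theta$. The witness $(u_{v_\theta},|v_\theta|)$ gives a pair $(U_0,E)$ with
$$\int(U_0-c_pE)\,d\pi_1-\int U_0\,d\pi_2\ge\frac1{2p}\mathrm{SOT}_\omega(\pi_1,\pi_2)-\epsilon.$$
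Replacing $(\pi_1,\pi_2)$ by $(a\alpha,\beta)$ lowers the left side by at most $(2^{p-1}+\frac12)g$. Adding $2^p\operatorname{sign}(m(a\alpha)-m(\beta))$ to every $u_{v_\theta}$ then raises it by $2^pg$, and still yields an $A$-witness. Letting $\epsilon\to0$ and using (5),
$$\sup_{\mathcal W}\Phi(a;\cdot)\ge\frac1{2p}\mathrm{SOT}_\omega(\pi_1,\pi_2)+\frac g2+A\chi(a)\ge\frac{\mathrm{USOT}_\omega(\alpha,\beta)}{8p\Lambda}.$$

**Step 2: minimax.** The set $\mathcal W$ is convex. Indeed, given two witnesses and $\lambda\in[0,1]$, take
$$u=\lambda u^1+(1-\lambda)u^2,\qquad w=\big(\lambda(w^1)^p+(1-\lambda)(w^2)^p\big)^{1/p}.$$
Then $w$ is $2$-Lipschitz by Minkowski's inequality, and $|u'|\le w^{p-1}$ by Jensen's inequality.

The set $\mathcal A$ is convex and weakly compact. The function $\Phi$ is convex and weakly lower semicontinuous in $a$, and affine in $(U,E)$. Under these hypotheses, $\sup_{\mathcal W}\min_{\mathcal A}\Phi=\min_{\mathcal A}\sup_{\mathcal W}\Phi$ (Fan, 1953). Hence one witness satisfies $\Phi(a;U,E)\ge\mathrm{USOT}_\omega(\alpha,\beta)/(16p\Lambda)$ for every $a\in\mathcal A$.

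Choosing $a=1-U/(2A)\in[\frac12,\frac32]$ gives
$$\frac{\mathrm{USOT}_\omega(\alpha,\beta)}{16p\Lambda}\le\int U\,d(\alpha-\beta)-\frac{\mathcal N(\alpha)}{4A}-\frac{c_p}2\,\mathcal E(\alpha).\qquad∎$$

### A.3 Product Estimate: Proof of Proposition 3.6

Extend each $u_\theta$ by its tangent lines outside $[-1,1]$, and multiply by a fixed smooth cutoff equal to $1$ on $[-1,1]$. The result is supported in $[-2,2]$ and has $C^{1,\tau}$ norm $\lesssim1$.

Fix $\theta,\theta'$, and write $f=u_\theta$ and $g=u_{\theta'}$. We decompose $f(s)g(t)$ into functions of one variable by planar filtered back-projection (Natterer, 1986). Since $f,g\in H^1(\mathbb R)$, their Fourier transforms are integrable, and
$$f(s)g(t)=\frac1{4\pi^2}\iint\hat f(y)\hat g(y')e^{i(ys+y't)}\,dy\,dy'.$$
Substitute $y'=\lambda y$ where $|y'|\le|y|$, and $y=\lambda y'$ elsewhere. This gives
$$f(s)g(t)=\int_{-1}^1\big[h_\lambda(s+\lambda t)+\tilde h_\lambda(t+\lambda s)\big]d\lambda,\qquad h_\lambda(t)=\frac1{4\pi^2}\int|y|\hat f(y)\hat g(\lambda y)e^{iyt}dy,\tag{6}$$
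where $\tilde h_\lambda$ is obtained by exchanging $f$ and $g$. We also have $\int_{-1}^1(\|h_\lambda\|_\infty+\|\tilde h_\lambda\|_\infty)\,d\lambda\le\|\hat f\|_1\|\hat g\|_1$, which justifies the use of Fubini's theorem below.

**Lipschitz bound.** Let
$$k(z)=\frac1\pi\int_0^\infty\frac{2g(z)-g(z+r)-g(z-r)}{r^2}\,dr.$$
The numerator is $\lesssim\min(r^{1+\tau},1)$, both uniformly and in $L^1(dz)$. So $k$ is bounded and integrable, and
$$\hat k(y)=\frac2\pi\,\hat g(y)\int_0^\infty\frac{1-\cos(ry)}{r^2}\,dr=|y|\,\hat g(y).$$
In particular, $\int k=0$. For $|z|\ge4$, only values of $r$ within distance $2$ of $|z|$ contribute to $k(z)$. Hence $|k(z)|\lesssim(1+z^2)^{-1}$.

Comparing Fourier transforms shows that, for $\lambda\ne0$,
$$h_\lambda(t)=\frac1{2\pi|\lambda|}\int f(t-\lambda z)k(z)\,dz.$$
Using $\int k=0$ and $\tau\le1/2$, we obtain
$$|h_\lambda'(t)|\le\frac1{2\pi|\lambda|}\int|f'(t-\lambda z)-f'(t)|\,|k(z)|\,dz\lesssim|\lambda|^{\tau-1}.$$
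The same bound holds for $\tilde h_\lambda'$.

**Averaging.** For $y\in\mathbb R^d$, let $T(y)=W_1(\mu_y,\nu_y)$. Evaluate (6) at $s=\langle\theta,x\rangle$ and $t=\langle\theta',x\rangle$, and integrate in $x$:
$$\Big|\int u_\theta(\langle\theta,x\rangle)\,u_{\theta'}(\langle\theta',x\rangle)\,d(\mu-\nu)(x)\Big|\lesssim\int_{-1}^1|\lambda|^{\tau-1}\big[T(\theta+\lambda\theta')+T(\theta'+\lambda\theta)\big]d\lambda.$$
If $\theta,\theta'$ are independent with law $\sigma$, then $\theta+\lambda\theta'$ has a rotation-invariant law and norm at most $2$. Since $T$ is positively homogeneous, the expectation of $T(\theta+\lambda\theta')$ is at most $2\int T\,d\sigma$. We conclude by integrating over $(\theta,\theta')$, because $|\lambda|^{\tau-1}$ is integrable on $[-1,1]$. ∎

### A.4 Chains of Measures: Proof of Theorem 3.2 and Corollary 3.3

The next lemma follows a witness along a chain.

**Lemma A.2.** *Fix an $A$-witness and $\gamma_0,\dots,\gamma_n\in\mathcal M$. Assume that $\varepsilon\triangleq\big(\sum_i\mathrm{USOT}_\omega(\gamma_{i-1},\gamma_i)^{1/q}\big)^q\le2\Lambda$. Then*
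$$\int U\,d(\gamma_0-\gamma_n)\lesssim\sqrt{M\varepsilon}+\mathcal E(\gamma_0)^{1-1/p}\varepsilon^{1/p}+\varepsilon,$$
*where one may take*

- *(a) $M=1$, in all cases;*
- *(b) $M=\mathcal N(\gamma_0)+\varepsilon^{1/p}$, if $\omega=\sigma$;*
- *(c) $M=\mathcal N(\gamma_0)+\varepsilon$, if $d=1$, $\omega=\delta_1$ and $p=2$.*

*Proof.* Insert between $\gamma_{i-1}$ and $\gamma_i$ a nearly optimal pair $(\pi_1^i,\pi_2^i)$, with cost $\varepsilon_i$. By passing to the limit, it suffices to prove the bound with $\varepsilon$ redefined as $(\sum_i\varepsilon_i^{1/q})^q\le3\Lambda$.

All measures of the refined chain are supported in $B$, and have mass $\lesssim1$ by (1) and (2). Each step $(\mu,\nu)$ of this chain is either a *reweighting*, of length $h=H(\mu,\nu)$, or a *transport*, of length $r=\mathrm{SOT}_\omega(\mu,\nu)^{1/p}$. Since $q\ge2$ and $q\ge p$,
$$\sum h\lesssim\varepsilon^{1/2},\qquad\sum r\le\varepsilon^{1/p},\qquad\sum r^p\le\varepsilon.$$
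Let $\mathcal N_*$ and $\mathcal E_*$ be the maxima of $\mathcal N$ and $\mathcal E$ along the refined chain.

For a reweighting, (1) and the boundedness of $U$ and $E$ give
$$\Big|\int U\,d(\mu-\nu)\Big|+|\mathcal N(\mu)-\mathcal N(\nu)|\lesssim\sqrt{\mathcal N_*}\,h,\qquad|\mathcal E(\mu)-\mathcal E(\nu)|\lesssim\sqrt{\mathcal E_*}\,h.$$
For a transport, note that both $f=u_\theta$ and $f=w_\theta^p$ satisfy
$$|f(s)-f(t)|\lesssim w_\theta(s)^{p-1}|s-t|+|s-t|^p.$$
Integrate against an optimal plan between $\mu_\theta$ and $\nu_\theta$, then over $\theta$, using Hölder's inequality each time:
$$\Big|\int U\,d(\mu-\nu)\Big|+|\mathcal E(\mu)-\mathcal E(\nu)|\lesssim\mathcal E_*^{1-1/p}r+r^p.$$

Summing the increments of $\mathcal E$ gives
$$\mathcal E_*\lesssim\mathcal E(\gamma_0)+\sqrt{\mathcal E_*\varepsilon}+\mathcal E_*^{1-1/p}\varepsilon^{1/p}+\varepsilon,$$
so $\mathcal E_*\lesssim\mathcal E(\gamma_0)+\varepsilon$ by Young's inequality. Summing the increments of $\int U$ now proves the lemma with $\mathcal N_*$ in place of $M$. It remains to show that $\mathcal N_*\lesssim M$.

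Case (a) holds because $U$ and the masses are bounded.

In case (b), Proposition 3.6 and Hölder's inequality show that a transport changes $\mathcal N$ by $\lesssim r$. Hence $\mathcal N_*\lesssim\mathcal N(\gamma_0)+\sqrt{\mathcal N_*\varepsilon}+\varepsilon^{1/p}$. We conclude with Young's inequality and $\varepsilon\lesssim\varepsilon^{1/p}$.

In case (c), $|U(s)^2-U(t)^2|\le2|s-t|(|U(s)|+|U(t)|)$, so a transport changes $\mathcal N$ by at most $4\sqrt{\mathcal N_*}\,r$. Hence $\mathcal N_*\lesssim\mathcal N(\gamma_0)+\sqrt{\mathcal N_*\varepsilon}$, and Young's inequality applies again. ∎

*Proof of Theorem 3.2.* Define $\varepsilon$ as in Lemma A.2. If $\varepsilon>2\Lambda$, the result follows from $\mathrm{USOT}\le2\Lambda$. Otherwise, take the witness of Proposition 3.5 for $(\gamma_0,\gamma_n)$, and let $I=\int U\,d(\gamma_0-\gamma_n)$. Since $\mathcal N(\gamma_0)+\mathcal E(\gamma_0)\lesssim I$, Lemma A.2(b) gives
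$$I\lesssim\sqrt{I\varepsilon}+\varepsilon^{\frac12+\frac1{2p}}+I^{1-1/p}\varepsilon^{1/p}+\varepsilon.$$
By Young's inequality, $\mathrm{USOT}(\gamma_0,\gamma_n)\lesssim I\lesssim\varepsilon^\kappa+\varepsilon\lesssim\varepsilon^\kappa$. The second inequality is the case $n=2$. Its optimality follows from Theorem 3.1 as $\eta\to0$. ∎

*Proof of Corollary 3.3.* By construction, $\Delta$ is a pseudo-metric and $\Delta^q\le\mathrm{USOT}$. Theorem 3.2 gives $\mathrm{USOT}\lesssim\Delta^{q\kappa}$. Since $\mathrm{USOT}(\alpha,\beta)=0$ implies $\alpha=\beta$ (Bonet et al., 2024, Proposition 3.8), $\Delta$ is a metric.

For (i), apply the triangle inequality of $\Delta'$ to the measures of Theorem 3.1. It gives $\eta\le C'\eta^{b/(a\kappa)}$ for all small $\eta$, hence $b/a\le\kappa$.

For (ii), positive definiteness would make $(1-e^{-\lambda\mathrm{USOT}^r})^{1/2}$ a Hilbertian pseudo-metric. As USOT is bounded, this function is comparable to $\mathrm{USOT}^{r/2}$. This contradicts (i) with $a=b=2/r$. ∎

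### A.5 Comparison with SUOT: Proof of Theorems 3.7 and 3.8

Take the witness of Proposition 3.5, and set
$$I=\int U\,d(\alpha-\beta),\qquad\varepsilon_\theta=\mathrm{UOT}(\alpha_\theta,\beta_\theta),\qquad e_\theta=\int w_\theta^p\,d\alpha_\theta,\qquad S=\mathrm{SUOT}_\omega(\alpha,\beta).$$
Then $\int\varepsilon_\theta\,d\omega=S$ and $\int e_\theta\,d\omega=\mathcal E(\alpha)\lesssim I$. For each $\theta$, Lemma A.2 applies in dimension one, with slicing measure $\delta_1$, to the chain $(\alpha_\theta,\beta_\theta)$ and the pair $(u_\theta,w_\theta)$. Let $M_\theta$ be the corresponding value of $M$. Integrating over $\theta$ with Hölder's inequality gives
$$I\lesssim\Big(S\int M_\theta\,d\omega\Big)^{1/2}+I^{1-1/p}S^{1/p}+S.\tag{7}$$

*Proof of Theorem 3.7.* Take $M_\theta=1$ in (7). By Young's inequality and $S\le2\Lambda$, we get $\mathrm{USOT}_\omega(\alpha,\beta)\lesssim I\lesssim\sqrt S$. Optimality follows from the first and third estimates of Theorem 3.1. ∎

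*Proof of Theorem 3.8.* Let $\bar u_\theta$ and $\bar U$ be the means of $u_\theta(\langle\theta,\cdot\rangle)$ and $U$ under $\alpha/m(\alpha)$. Replace $u_\theta$ by $u_\theta-\bar u_\theta+\bar U$. This gives a $3A$-witness with the same $U$ and $E$. By the Poincaré inequality and $|u'_\theta|\le w_\theta$, it satisfies
$$\int u_\theta^2\,d\alpha_\theta\le Pe_\theta+m(\alpha)\bar U^2\le Pe_\theta+\mathcal N(\alpha).$$
Lemma A.2(c) therefore allows a choice of $M_\theta$ with $\int M_\theta\,d\omega\lesssim(1+P)I+S$. Then (7) gives $I\lesssim\sqrt{(1+P)IS}+S$, hence $\mathrm{USOT}_\omega(\alpha,\beta)\lesssim I\lesssim(1+P)S$. ∎

## B Postponed Proof for Section 4

*Proof of Theorem 4.1.* For the inequality, repeat the proof of Theorem 3.2 with case (a) of Lemma A.2. It gives $I\lesssim\sqrt\varepsilon+I^{1-1/p}\varepsilon^{1/p}+\varepsilon$, hence $I\lesssim\sqrt\varepsilon$.

For optimality, we use the classical fact that distinct point sets can share finitely many projections (Heppes, 1956; see also Tanguy et al., 2023). Let $\theta_1,\dots,\theta_K$, with $K\ge2$, be pairwise non-parallel representatives of the support of $\omega$. Choose vectors $v_k$ orthogonal to $\theta_k$ and to no other $\theta_j$. By taking their lengths to decrease fast enough, we ensure that $\sum_k\|v_k\|\le1$ and that, for each $j$, the subset sums of $(\langle\theta_j,v_k\rangle)_{k\ne j}$ are distinct.

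For $J\subset\{1,\dots,K\}$, set $x_J=\sum_{k\in J}v_k$. Two points $x_J$ and $x_{J'}$ have the same projection on $\theta_j$ exactly when $J\triangle J'\subset\{j\}$. In particular, the $2^K$ points are distinct.

Let $\gamma$ be uniform on all these points, and $\alpha$ uniform on those with $|J|$ even. For $0<\eta\le2^{-K}$, let
$$\beta=\alpha+\eta\big(\delta_{x_{\{1\}}}-\delta_{x_\emptyset}\big).$$
The measures $\alpha$ and $\gamma$ have the same projections on every $\theta_j$, and so do $\beta$ and $\gamma+\beta-\alpha$. By (2),
$$\mathrm{USOT}_\omega(\alpha,\gamma)=0,\qquad\mathrm{USOT}_\omega(\gamma,\beta)\le\mathrm D_\varphi(\gamma+\beta-\alpha\,|\,\gamma)\le2^{K+1}\Lambda\eta^2.$$

Now let $\pi_1\ll\alpha$ and $\pi_2\ll\beta$ have equal mass, and write $\zeta_J=(\pi_2-\pi_1)(\{x_J\})$. The projected measures live on fixed finite sets, so for a constant $C$ independent of $\eta$,
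$$|\zeta_\emptyset+\zeta_{\{j\}}|\le C\,\mathrm{SOT}_\omega(\pi_1,\pi_2),\qquad j=1,2.$$
Since $\zeta_{\{2\}}=0$, the mass $z\triangleq\pi_2(\{x_{\{1\}}\})=\zeta_{\{1\}}$ is at most $2C\,\mathrm{SOT}_\omega(\pi_1,\pi_2)$. Arguing as in (4) gives $\mathrm{USOT}_\omega(\alpha,\beta)\ge c\eta$. Letting $\eta\to0$ excludes every exponent larger than $1/2$. ∎
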